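# Limits to conditional-sum-of-squares estimation for stationary time series with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the conditions of Robinson (2006) for conditional-sum-of-squares (CSS) estimation can be relaxed. For ergodic series and identified filters with jointly continuous modulus, CSS is strongly consistent if the autoregressive coefficients are uniformly $O(1/j)$, or if all filters are minimum phase. An example with uncorrelated but dependent innovations shows that $1/j$ cannot be multiplied by any factor tending to infinity. For fractional models smooth in the parameter, with i.i.d. innovations of finite fourth moment, the usual normal limit holds if the average mean square truncation error is $o(1/(n^{1/2}\log n))$. Gaussian examples show that $o$ cannot be replaced by $O$, and that CSS can converge arbitrarily slowly while the Whittle estimate keeps its usual limit. These examples meet the hypotheses listed for Robinson's central limit theorem, which therefore needs a further condition. In another Gaussian example CSS has the usual limit and the Whittle estimate is not $n^{1/2}$-consistent.

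## 1. Introduction

Let $x_t$, $t\in\mathbb Z$, be a real, zero-mean, strictly stationary and ergodic series, modelled by

$$\alpha(L;\theta_0)x_t=\varepsilon_t,\qquad \alpha(s;\theta)=\sum_{j=0}^\infty\alpha_j(\theta)s^j,\qquad\alpha_0(\theta)=1.\tag{1.1}$$

Here $L$ is the lag operator, $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^p$, and the $\varepsilon_t$ are uncorrelated. The estimates below are scale-free, so we take $E\varepsilon_t^2=1$. On the unit circle we put $s=e^{i\lambda}$ and write $\int\phi$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}\phi\,d\lambda$. The spectral density is $f=|\alpha(\cdot;\theta_0)|^{-2}$, and a vector $y=(y_1,\dots,y_n)'$ has periodogram $I_y=n^{-1}|\sum_t y_ts^t|^2$. The CSS estimate $\hat\theta_n$ and the Whittle estimate $\tilde\theta_n$ minimize, respectively,

$$s_n(\theta)=\frac1n\sum_{t=1}^ne_t^2(\theta),\qquad s_n^\dagger(\theta)=\int|\alpha(\cdot;\theta)|^2I_x,$$

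where $e_t(\theta)=\sum_{j=0}^{t-1}\alpha_j(\theta)x_{t-j}$. Long memory is commonly described by the fractional model

$$\alpha(s;\theta)=(1-s)^{\delta(\theta)}\alpha^*(s;\theta),\qquad d=\delta(\theta_0)\in(0,\tfrac12).\tag{1.2}$$

Hannan [11] proved strong consistency of $\tilde\theta_n$. Its asymptotic normality under long memory is due to Fox and Taqqu [6] and Giraitis and Surgailis [10], and Dahlhaus [5] treated maximum likelihood. Robinson [14] argued that CSS shares these properties. He controlled the truncation in $e_t(\theta)$ in two ways. For consistency he assumed

$$\sum_j\sup_\Theta|\alpha_j(\theta)|<\infty.\tag{1.3}$$

For normality he used bounds from [13], among them, with $e_t=e_t(\theta_0)$,

$$E(e_t-\varepsilon_t)^2\le K/t.\tag{1.4}$$

Later work widens the range of innovations or memory parameters, but retains strong regularity of the filter. Hualde and Robinson [12] allow any memory parameter for a series started at time zero, with a short memory filter whose derivative in $\lambda$ is Hölder of order exceeding $\frac12$. Boubacar Maïnassara, Esstafa and Saussereau [2] treat FARIMA models with uncorrelated mixing errors. Bardet and Tchabo MBienkeu [1] assume regularly varying coefficients which, with two $\theta$-derivatives, are $O(j^{-1-\delta(\theta)+\eta})$ for every $\eta>0$. We know of no converse to any of these results.

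We find the thresholds in the stationary case. In place of (1.3), a uniform bound $O(1/j)$ suffices, and this order cannot be improved. In place of (1.4), what matters is

$$\kappa_n=\frac1n\sum_{t=1}^nE(e_t-\varepsilon_t)^2.\tag{1.5}$$

Under the conditions of Section 3, truncation shifts $\hat\theta_n$ by at most a multiple of $\kappa_n\log(1/\kappa_n)$. The bound is attained, constant included, at every regular rate for $\kappa_n$ from $1/(n^{1/2}\log n)$ upwards. The exponent $\frac12$ has a familiar counterpart in the bias of periodogram averages (see [9]), while the logarithm comes from estimating the memory parameter. The Whittle estimate is unaffected in the examples that establish both thresholds.

Section 2 deals with consistency and Section 3 with the limit distribution. Throughout, $K$ is a generic constant, $\asymp$ means that a ratio is bounded away from $0$ and $\infty$, and $\|\phi\|_2^2=\int|\phi|^2$. We write $T(\phi)$ for the $n\times n$ Toeplitz matrix of Fourier coefficients $\hat\phi_{t-u}$. Thus $e(\theta)=T(\alpha(\cdot;\theta))x$, and

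$$\|T(\phi)\|\le\|\phi\|_\infty,\qquad \|T(\phi)y\|^2\le n\int|\phi|^2I_y.$$

For power series, $T(\phi\chi)=T(\phi)T(\chi)$.

## 2. Almost sure convergence

We do not impose (1.2) here. Suppose that each $\alpha(\cdot;\theta)$ is bounded and analytic in $|s|<1$, with real coefficients continuous in $\theta$, and that its boundary modulus is jointly continuous in $(\lambda,\theta)$. Under (1.3), joint continuity follows from the continuity assumed in [14]. Suppose also that $\alpha(\cdot;\theta)\ne\alpha(\cdot;\theta_0)$ for $\theta\ne\theta_0$, and that $\alpha(\cdot;\theta_0)$ is outer, or minimum phase, meaning that $\int\log|\alpha(\cdot;\theta_0)|=0$.

Then $\alpha(\cdot;\theta)/\alpha(\cdot;\theta_0)$ lies in the Hardy space $H^2$ and equals $1$ at the origin. The continuous function

$$S(\theta)=\int|\alpha(\cdot;\theta)|^2f=1+\|\alpha(\cdot;\theta)/\alpha(\cdot;\theta_0)-1\|_2^2$$

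is therefore uniquely minimized at $\theta_0$. By the ergodic theorem, $I_x\,d\lambda$ converges weakly to $f\,d\lambda$ a.s. Hence, as in [11],

$$\sup_\Theta|s_n^\dagger-S|\to0,\qquad\tilde\theta_n\to\theta_0,\qquad\text{a.s.}\tag{2.1}$$

**Theorem 1.** *In addition to the above conditions, let either*

*(a) every $\alpha(\cdot;\theta)$ be outer, or*

*(b) $\sup_\Theta|\alpha_j(\theta)|\le K/j+a_j$ for $j\ge1$, where $a_j\ge0$ and $\sum a_j<\infty$.*

*Then $\sup_\Theta|s_n-S|\to0$ and $\hat\theta_n\to\theta_0$, a.s.*

*Proof.* As in [14], we compare the two objective functions. By Parseval's identity,

$$n\{s_n^\dagger(\theta)-s_n(\theta)\}=\sum_{k=1}^\infty\Big(\sum_{m=0}^{n-1}\alpha_{k+m}(\theta)x_{n-m}\Big)^2.\tag{2.2}$$

In view of (2.1), only a uniform lower bound for $s_n$ is needed.

(a) Fix $\epsilon\in(0,1)$ and suppress $\theta$. Put

$$h=|\alpha|,\qquad u=\log\max(h,\epsilon),\qquad v=\log h-u\le0.$$

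Then $\int|v|=\int u\le K$. Let $u_1$ be a Fejér mean of $u$, of degree independent of $\theta$, with $\|u-u_1\|_\infty\le\epsilon$. Write

$$O[u](s)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\nu}+s}{e^{i\nu}-s}u(\nu)\,d\nu\Big\},$$

and set $\phi=O[u_1]O[v]=\alpha\,O[u_1-u]$. Then $\|T(\phi)x\|\le e^\epsilon\|T(\alpha)x\|$ and $\big||\phi|-h\big|\le K\epsilon$.

Choose $\eta$ so that, for all $\theta$, $h$ varies by at most $\epsilon$ over distances up to $2\eta$. If $h(\lambda)\le2\epsilon$, then $|\phi|\le3e\epsilon$ within $\eta$ of $\lambda$. Otherwise $v$ vanishes within $2\eta$ of $\lambda$. The integral formula then shows that $\phi$ is Lipschitz within $\eta$ of $\lambda$, with a constant free of $\lambda$ and $\theta$. Consequently a Fejér mean $\chi$ of $\phi$, of degree independent of $\theta$, satisfies $\|\phi-\chi\|_\infty\le K\epsilon$.

The ergodic theorem gives $n^{-1}\|T(\chi)x\|^2\to\int|\chi|^2f$ a.s., uniformly over bounded sets of polynomials of fixed degree. Thus, uniformly in $\theta$,

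$$e^\epsilon s_n^{1/2}\ge S^{1/2}-K\epsilon-o(1)\quad\text{a.s.},$$

with $K$ free of $\epsilon$. Let $\epsilon\to0$.

(b) Put $X_n=\sum_{t=1}^nx_ts^t$. Then $\|X_n\|_\infty=o(n)$ a.s., a case of the uniform Wiener–Wintner theorem [3]. Indeed, otherwise Bernstein's inequality would place a fixed amount of the mass of $I_x$ on arcs of length $1/n$ along a subsequence, whereas its weak limit has no atoms.

Split the inner sum in (2.2) at $M=\lfloor\eta n\rfloor$, where $0<\eta<1$. By the inequalities of Hilbert and Young, the part with $m<M$ has $\ell^2$ norm in $k$ at most

$$K\Big(\sum_{m<M}x_{n-m}^2\Big)^{1/2}\le K(\eta n)^{1/2}$$

for large $n$, a.s. The remainder consists of entries of the convolution of $(x_1,\dots,x_{n-M})$ with $(\alpha_j)_{j>M}$. Writing $\alpha_j$ as a sum of terms bounded by $K/j$ and $a_j$, we bound its norm by

$$KM^{-1/2}\|X_{n-M}\|_\infty+\|x\|\sum_{j>M}a_j=o(n^{1/2})\quad\text{a.s.}$$

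Both bounds are uniform in $\theta$, and $\eta$ is arbitrary. □

Even $(1-s)^\theta$, $0\le\theta\le0.4$, violates (1.3), as one sees by taking $\theta=1/\log j$. It satisfies both (a) and (b). We next show that the order in (b) is best possible.

**Theorem 2.** *Let $1\le D_j\to\infty$, and let $\theta_0\ne\theta_1$ be points of a compact interval $\Theta\subset(0,\frac12)$. There exist bounded, stationary, ergodic, pairwise independent $\varepsilon_t$ and a model*

$$\alpha(s;\theta)=(1-s)^\theta A(s;\theta),\qquad A(\cdot;\theta)\ \text{rational},\quad A(\cdot;\theta_0)=1,$$

*satisfying the conditions at the start of this section and $\sup_\Theta|\alpha_j(\theta)|\le D_j/j$ for all $j\ge1$, such that along a nonrandom sequence $n_k$*

$$\hat\theta_{n_k}\to\theta_1,\qquad s_{n_k}(\hat\theta_{n_k})\to0,\qquad\text{a.s.}$$

*Nevertheless $\tilde\theta_n\to\theta_0$ a.s.*

*Proof.* We use all-pass filters (see [4]) to delay nearly all of the residual energy until after the sample ends. For $0<r<1$ put $B_r(z)=(1-z/r)/(1-rz)$, and put $B_1=1$. Given integers $q_k\ge1$ and $m_k\ge2k$, define

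$$A_{k,r,\varphi}(s)=\{B_r(e^{i\varphi}s^{q_k})B_r(e^{-i\varphi}s^{q_k})\}^k,\qquad 1-m_k^{-1}\le r\le1,\quad0\le\varphi\le2\pi.$$

Such a function $A$ has real coefficients and $A(0)=1$. For $r<1$ it is a constant multiple of a Blaschke product of degree $2kq_k$. On the circle, therefore,

$$|A|=r^{-2k}\le4,\qquad\|A-1\|_2^2=r^{-4k}-1,\qquad\int|dA/d\lambda|\le8kq_k.\tag{2.3}$$

*The model.* Start from $q_1=2$. Given $q_k$, integration by parts and (2.3) bound the $j$th coefficient of $(1-s)^\theta A$ by $Kkq_k/j$, whatever $m_k$ may be. This is at most $D_j/j$ for all $j\ge j_k$, for some $j_k\ge k$. Choose $m_k$ so large that $\sqrt2\|A-1\|_2\le1/(2j_k)$ throughout the range of $r$. Since $(1-s)^\theta$ is bounded by $\sqrt2$ and its $j$th coefficient by $1/(2j)$, the bound $D_j/j$ also holds for $j<j_k$. Put $n_k=m_kq_k$ and $q_{k+1}=kn_k^2$, and continue.

Take disjoint closed intervals $\Theta_k\subset\Theta\setminus\{\theta_0,\theta_1\}$ converging to $\theta_1$. As $\theta$ crosses $\Theta_k$, let $(r,\varphi)$ follow a continuous path which begins and ends with $r=1$ and covers $\{1-m_k^{-1}\}\times[0,2\pi]$. Put $A(\cdot;\theta)=A_{k,r,\varphi}$ there, and $A(\cdot;\theta)=1$ outside $\bigcup\Theta_k$. The continuity conditions follow from (2.3) and $j_k\to\infty$. Identification holds because $|\alpha(\cdot;\theta)|$ is proportional to $|1-s|^\theta$. Thus (2.1) applies.

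*The innovations.* Let $\xi_k=\sum_{l\le k}q_l^{-1}$ and $\xi=\lim\xi_k$. Then $q_k\xi_k$ is an integer and $0<\xi-\xi_k\le2/(kn_k^2)$, so $\xi$ is irrational. With $U,V$ independent and uniform on $[0,1]$, put

$$\varepsilon_t=\sqrt2\cos2\pi(\xi t^2+Ut+V),\qquad x_t=(1-L)^{-\theta_0}\varepsilon_t.$$

A time shift acts on the torus by $(U,V)\mapsto(U+2\xi,U+V+\xi)$, a skew shift which is measure preserving and ergodic for irrational $\xi$ [8]. The phases at two distinct times are independent and uniform modulo one. So the $\varepsilon_t$ are pairwise independent, with mean zero and variance one.

For $|t|\le n_k$, $\varepsilon_t$ is within $K/k$ of $\sqrt2\,\mathrm{Re}\,y_t$, where $y_t=\exp2\pi i(\xi_kt^2+Ut+V)$. Moreover

$$y_{t+q_k}=e^{i\varphi}y_t,\qquad\varphi=2\pi q_kU\pmod{2\pi}.\tag{2.4}$$

*The residuals.* Take $n=n_k$, $m=m_k$, $r=1-1/m$, and $A=A_{k,r,\varphi}$ with $\varphi$ as in (2.4). The filter acts separately on the residue classes modulo $q_k$. For any sequence $y$ of unit modulus satisfying (2.4), this gives

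$$\frac1n\|T(A)y\|^2=\frac1m\sum_{l=0}^{m-1}|\zeta_l|^2,\qquad\sum_{l\ge0}\zeta_lz^l=\frac{\{B_r(e^{i\varphi}z)B_r(e^{-i\varphi}z)\}^k}{1-e^{i\varphi}z}.$$

For $|\nu|\le\pi$ we have

$$1-|rB_r(re^{i\nu})|^2=\frac{(1-r^2)^2}{|1-r^2e^{i\nu}|^2}\ge\frac1{1+m^2\nu^2},\qquad|1-re^{i\nu}|^2\ge\frac{1+m^2\nu^2}{Km^2}.$$

Apply Parseval's identity on $|z|=r$, using $|rB_r|\le1$ for the second factor and $r^{-2m-4k}\le K$. We obtain

$$\frac1n\|T(A)y\|^2\le K\int_{-\infty}^\infty\frac{e^{-k/(1+u^2)}}{1+u^2}\,du\to0,\qquad k\to\infty.$$

The same bound applies to each lag of $y$. Hence $n^{-1}\|T(A)z\|^2\to0$ whenever $z_t$ is a fixed finite moving average of the $\varepsilon_t$. By the ergodic theorem and $\|T(A)\|\le4$,

$$\limsup_k n^{-1}\|T(A)x\|^2\le16E(x_0-z_0)^2\quad\text{a.s.},$$

and the right side can be made arbitrarily small. It follows that $\min_{\Theta_k}s_{n_k}\to0$ a.s.

The complement of an open neighbourhood of $\theta_1$ meets only finitely many $\Theta_k$. Condition (b) holds on that complement, so $s_n\to S\ge1$ uniformly there. Thus $\hat\theta_{n_k}$ eventually lies in the neighbourhood. □

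The example has dependent innovations and some filters that are not minimum phase. Theorem 1 of [14] permits both features, and our Theorem 1(a) shows that the second is unavoidable.

## 3. Asymptotic normality

Suppose now that the conditions of Theorem 1 and (1.2) hold, that $\theta_0$ is interior to $\Theta$, and that the $\varepsilon_t$ are i.i.d. with finite fourth moment. Near $\theta_0$, let $\delta(\theta)$ and $\alpha^*(\cdot;\theta)$ be twice continuously differentiable, the latter as a map into the disc algebra (analytic functions continuous on $|s|\le1$, with the supremum norm). Let $\alpha^*=\alpha^*(\cdot;\theta_0)$ have no zero in $|s|\le1$, and put $f^*=|\alpha^*|^{-2}$. Define

$$\ell=\log|1-s|^2,\qquad g=\frac{\partial}{\partial\theta}\log|\alpha(\cdot;\theta_0)|^2=\dot\delta\ell+g^*,\qquad\Omega=\frac12\int gg',$$

where $\dot\delta=\partial\delta(\theta_0)/\partial\theta$ and $g^*$ is bounded. We assume that $\Omega$, the usual information matrix, is positive definite. The property in question is

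$$n^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,\Omega^{-1}).\tag{3.1}$$

Write $r_n=\partial s_n(\theta_0)/\partial\theta$ and $b_n=Er_n$.

**Theorem 3.** *Under these conditions $\kappa_n\to0$, and there are $Z_n\to_dN(0,\Omega^{-1})$ and numbers $c_n\in[0,1]$ such that*

$$\hat\theta_n-\theta_0=n^{-1/2}Z_n-\{\tfrac12\Omega^{-1}+o_p(1)\}b_n,\tag{3.2}$$

$$b_n=-2c_n\dot\delta\,\kappa_n\log(1/\kappa_n)+O(\kappa_n).\tag{3.3}$$

*Thus (3.1) holds if and only if $n^{1/2}b_n\to0$. In particular it holds if*

$$\kappa_n=o\big(1/(n^{1/2}\log n)\big),\tag{3.4}$$

*and (3.4) holds if $f^*$ is Hölder of order exceeding $\frac14$.*

*Proof.* We use the seminorm, depending on $n$, given by

$$[\phi]^2=\sum_j\min(|j|/n,1)|\hat\phi_j|^2=\frac12\iint F_n(\lambda-\nu)|\phi(\lambda)-\phi(\nu)|^2,\tag{3.5}$$

where $F_n$ is Fejér's kernel. By the second form, composition with a Lipschitz function increases $[\phi]$ by at most a constant factor. By the first, $[\log f^*]^2=2[\log\alpha^*]^2$. Hence $[\alpha^*]$ and $[f^*]$ are within constant factors of each other.

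*The truncation error.* Let $\pi_j$ and $\beta_j$ be the coefficients of $(1-s)^d$ and $(1-s)^{-d}$. The series $y_t=(1-L)^dx_t$ has spectral density $f^*$. Applying the two factors of (1.2) in turn gives

$$u:=e-\varepsilon=u^*+T(\alpha^*)v,\qquad u_t^*=-\sum_{j\ge t}\alpha_j^*y_{t-j},\qquad v_t=-\sum_{j\ge t}\pi_jx_{t-j}.\tag{3.6}$$

Since $f^*$ is bounded above and below, $n^{-1}E\|u^*\|^2$ is within constant factors of $[\alpha^*]^2$. Also $u^*=T(\alpha^*)y-\varepsilon$, so its covariance matrix has bounded norm.

Because $f\le K|1-s|^{-2d}$, the covariance matrix of $v$ is at most $K$ times its value when $\alpha^*=1$. In that case the coefficient of $\varepsilon_{1-j}$ in $v_t$ is, for $j\ge1$ and $N=t+j-1$,

$$\lambda_{tj}=\sum_{k=0}^{t-1}\pi_k\beta_{N-k}=-\frac{t\pi_t\,j\beta_j}{dN},\qquad|\lambda_{tj}|\le\frac{K(j/t)^d}{t+j}.$$

The sum telescopes because $G_k=k\pi_k(N-k+1)\beta_{N-k+1}$ satisfies $G_k-G_{k+1}=dN\pi_k\beta_{N-k}$. As $d<\frac12$,

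$$\sum_j\lambda_{tj}^2\le K/t,\qquad\sum_j|\lambda_{tj}|j^{-1/2}\le Kt^{-1/2},\qquad\sum_t|\lambda_{tj}|t^{-1/2}\le Kj^{-1/2}.$$

The first inequality is (1.4) for the purely fractional filter. By Schur's test, the other two show that $(\lambda_{tj})$ is bounded on $\ell^2$. With $R=Euu'$ we conclude that

$$\|R\|\le K,\qquad E\|u-u^*\|^2\le K\log n,\qquad\kappa_n+\frac{\log n}n\asymp[f^*]^2+\frac{\log n}n.\tag{3.7}$$

In particular $\kappa_n\to0$. The function $J=EI_u$ satisfies

$$0\le J\le K,\qquad\int J=\kappa_n.\tag{3.8}$$

*The score.* Let $\psi=\sum_{j\ge1}\psi_js^j$ be the $\theta$-derivative of $\log\alpha$ at $\theta_0$, so that $g=\psi+\bar\psi$ and $\Omega=\sum\psi_j\psi_j'$. For each coordinate of $\theta$ we have $\partial e/\partial\theta=T(\psi)e$. Thus, coordinatewise and with $G=T(g)$,

$$nr_n=e'Ge=\varepsilon'G\varepsilon+2\varepsilon'Gu+u'Gu.$$

The first term is $2\sum_t\varepsilon_t\sum_{j<t}\psi_j\varepsilon_{t-j}$. Extending the inner sum to infinity changes it by $o_p(n^{1/2})$. By the central limit theorem for stationary ergodic martingale differences, this term divided by $n^{1/2}$ tends to $N(0,4\Omega)$.

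The vector $u$ is linear in the $\varepsilon_t$ with $t\le0$, so it is independent of $\varepsilon$. By (3.8) and square integrability of $g$,

$$E(\varepsilon'Gu)^2=E\|Gu\|^2\le n\int g^2J=o(n).$$

The variance formula for a quadratic form in independent variables gives

$$\operatorname{var}(u'Gu)\le K\operatorname{tr}(GRGR)\le K\|R\|\,E\|Gu\|^2=o(n).$$

Hence $n^{1/2}(r_n-b_n)\to_dN(0,4\Omega)$, and $b_n=\int gJ$.

By polynomial approximation, $n^{-1}\{T(\phi)x\}'T(\chi)x\to\int\phi\bar\chi f$ a.s., uniformly over compact sets of disc algebra functions with real coefficients. Since $d>0$, the map $\theta\mapsto\alpha(\cdot;\theta)$ into that algebra is twice continuously differentiable near $\theta_0$. So the Hessian of $s_n$ converges there uniformly to that of $S$, which equals $2\Omega$ at $\theta_0$. Consistency and the mean value theorem give (3.2). If $n^{1/2}b_n\not\to0$, then along a subsequence $n^{1/2}(\hat\theta_n-\theta_0)$ either has a shifted limit or is not tight.

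*The bias.* We have $b_n=\dot\delta\int\ell J+O(\kappa_n)$ and

$$-\log4\le-\ell\le2\log(1/\kappa_n)+2\log^+(\kappa_n/|\lambda|)+K.$$

Integrating against $J$ and using (3.8),

$$-K\kappa_n\le-\int\ell J\le2\kappa_n\log(1/\kappa_n)+K\kappa_n.\tag{3.9}$$

This proves (3.3), and hence the sufficiency of (3.4). Finally, if $f^*$ is Hölder of order $\gamma\in(\frac14,\frac12)$, then (3.5) gives $[f^*]^2=O(n^{-2\gamma})$, and (3.4) follows from (3.7). □

The next theorem shows that (3.3) and (3.4) cannot be improved.

**Theorem 4.** *Let $0<d<\frac12$. Let $\omega_n>0$ decrease to zero, with $\omega_nn^{1/2}\log n$ eventually nondecreasing. There is a Gaussian model with $p=1$, $\delta(\theta)=\theta$ and $\theta_0=d$ which satisfies (1.3) and the conditions of Theorem 3, has outer filters and spectral densities infinitely differentiable away from zero, and for which $\kappa_n\asymp\omega_n$ and*

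$$\hat\theta_n-\theta_0=n^{-1/2}Z_n+\{\Omega^{-1}+o_p(1)\}\kappa_n\log(1/\kappa_n).\tag{3.10}$$

*At the same $\theta_0$, $n^{1/2}(\tilde\theta_n-\theta_0)\to_dN(0,\Omega^{-1})$.*

With $\omega_n=1/(n^{1/2}\log n)$ the last term of (3.10) has exact order $n^{-1/2}$, so (3.1) fails. Every sequence tending to zero is dominated by an admissible $\omega_n$, so no rate can be attached to Theorem 1 of [14], even for Gaussian series.

The model also meets the hypotheses listed for Theorem 2 of [14]. (The matrix printed there has an extra row and column. It too is positive definite here, because our $g$ is not a multiple of $\ell$.) Those hypotheses therefore do not imply the bounds taken from [13], and a condition such as (3.4) must be added. FARIMA models satisfy (3.4) and are unaffected.

*Proof.* Let $W$ be the algebra of functions with $\|\phi\|_W=\sum|\hat\phi_j|<\infty$, and put $\phi_+=\sum_{j\ge1}\hat\phi_js^j$. Let $\Theta\subset(0,\frac12)$ be a compact interval with $d$ in its interior. Given real even functions $\rho$ and $g$ with

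$$\|\rho\|_W\le\tfrac12,\qquad g-\ell\in W,\qquad\int g=0,\tag{3.11}$$

define

$$\alpha(s;\theta)=(1-s)^\theta\exp\big(\{(\theta-d)(g-\ell)-\log(1+\rho)\}_+\big).\tag{3.12}$$

These filters are outer, $\partial\log|\alpha|^2/\partial\theta=g\not\equiv0$, and $f^*=(1+\rho)/C$ for a constant $C>0$. Replacing the coefficients in the exponent by their suprema in absolute value over $\Theta$ gives a summable majorant for the coefficients of the exponential. Those of $(1-s)^\theta$ are uniformly $O(j^{-1-\min\Theta})$. So (1.3) holds, and with Gaussian innovations so do the conditions of Theorem 3.

*Choice of $\rho$ and $g$.* Put

$$\mu_k=k^{-6}2^{-k},\qquad N_k=\min\{n:\omega_n\le\mu_k\}.$$

The sequence $n^{3/4}\omega_n$ is eventually nondecreasing, so $N_k\ge2^{4k/3}/K$. Let $\chi\not\equiv0$ be real, even, infinitely differentiable and supported in $1<|\lambda|<2$. For a large $k_0$ define

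$$\rho=\sum_{k\ge k_0}\rho_k,\qquad\rho_k=k^{-3}\chi(2^k\lambda)\cos N_k\lambda,\qquad g=(1+\rho)(\ell+c),$$

where $c$ makes $\int g=0$. The $\rho_k$ have disjoint supports, and $\|\rho_k\|_2^2\asymp\mu_k$.

Let $h$ be $1$, $\ell$ or $|1-s|^{-2d}$, and correspondingly let $H_k$ be $1$, $k$ or $2^{2dk}$. Integration by parts bounds the $j$th Fourier coefficient of $\chi(2^k\lambda)h$ by $KH_k2^{-k}(1+2^{-k}|j|)^{-7}$. Since $(2^k/N_k)^6\le K4^{-k}$,

$$\|\rho_kh\|_W\le Kk^{-3}H_k,\qquad\sum_{|j|\le N_k/2}|\widehat{(\rho_kh)}_j|\le K4^{-k}H_k.\tag{3.13}$$

Thus $\rho\ell\in W$, and (3.11) holds for large $k_0$.

*The order of $\kappa_n$.* Let $k_n$ be the least $k$ with $N_k>n$. For large $n$ we have $\mu_{k_n}<\omega_n\le\mu_{k_n-1}$. For $k_0\le k<k_n$, monotonicity gives

$$(N_k-1)^{3/4}\mu_k\le(N_k-1)^{3/4}\omega_{N_k-1}\le n^{3/4}\omega_n,$$

so $N_k/n\le2(\omega_n/\mu_k)^{4/3}$. Now (3.5) and the Schwarz inequality imply

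$$[\phi]^2\le\min\big(\|\phi\|_2^2,\ n^{-1}\|\phi\|_2\|d\phi/d\lambda\|_2\big).\tag{3.14}$$

As $\|d\rho_k/d\lambda\|_2\le KN_k\mu_k^{1/2}$, for every $k\ge k_0$ we get

$$[\rho_k]\le K\{\mu_k\min(1,N_k/n)\}^{1/2}\le K\omega_n^{1/2}2^{-|k-k_n|/6}.\tag{3.15}$$

Summing gives $[\rho]^2\le K\omega_n$.

For the reverse inequality take $k=k_n$, and split the Parseval sum for $\int\rho\rho_k$ at $|j|=N_k/2>n/2$. By (3.13),

$$\|\rho_k\|_2^2=\int\rho\rho_k\le\sqrt2\,[\rho]\,\|\rho_k\|_2+K4^{-k}.$$

Since $4^{-k}=o(\mu_k)$, we have $[\rho]^2\ge\omega_n/K$. Hence $\kappa_n\asymp\omega_n$ by (3.7).

*Concentration at the pole.* Fix $\gamma\in(0,1)$, and put

$$M=\lfloor\omega_n^{-\gamma}\rfloor,\qquad P(s)=1-M^{-1}\sum_{j=1}^Ms^j.$$

Because $\omega_n\ge1/(Kn^{1/2}\log n)$, we have $M/n=o(\omega_n)$. Elementary bounds for geometric sums give

$$|P|\le\min(2,M|\lambda|),\qquad|dP/d\lambda|\le K\min(M,|\lambda|^{-1}),\qquad[P]^2\le1/n,$$

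and $|P|\ge\frac12$ for $2\pi/M\le|\lambda|\le\pi$. Applying (3.14) to $P\rho_k$ therefore yields the bound (3.15) with an extra factor $\min(1,M2^{-k})$. Since $M2^{-k_n}\to0$, dominated convergence gives

$$[P\rho]^2=o(\omega_n).\tag{3.16}$$

To transfer this to $\alpha^*$, suppose that $\phi_1,\phi_2$ are bounded and $|\phi_1(\lambda)-\phi_1(\nu)|\le K|\phi_2(\lambda)-\phi_2(\nu)|$. The product rule for differences in (3.5) gives

$$[P\phi_1]\le K([P\phi_2]+[P]).$$

We apply this to the pairs $(\alpha^*,\log\alpha^*)$ and $(\log(1+\rho),\rho)$. The power series $P\log\alpha^*$ has the same coefficients as $-P\log(1+\rho)$ for $j>M$, and its other coefficients contribute at most $KM/n$ to (3.5). Consequently

$$[P\alpha^*]^2\le K[P\rho]^2+KM/n=o(\omega_n).$$

Convolve the coefficients of $P$ with $(u_1^*,\dots,u_n^*)$. By (3.6), the entry with index $t$, for $M<t\le n$, is $-\sum_{j\ge t}\widehat{(P\alpha^*)}_jy_{t-j}$. The other $2M$ entries have bounded variance. Together with (3.7), this shows that

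$$\int|P|^2J\le K[P\alpha^*]^2+K(M+\log n)/n=o(\kappa_n).$$

All but $o(\kappa_n)$ of the mass of $J$ thus lies in $|\lambda|<2\pi/M$, where $-\ell\ge2\log(M/2\pi)$. It follows that

$$-\int\ell J\ge\{2\gamma-o(1)\}\kappa_n\log(1/\kappa_n).$$

As $\gamma<1$ is arbitrary, (3.9) gives $b_n\sim-2\kappa_n\log(1/\kappa_n)$, and (3.10) follows from (3.2).

*The Whittle estimate.* We first consider any Gaussian model (3.11)–(3.12). Its Whittle score is $\int wI_x$, where $w=g/f$. For a constant $c$, the function

$$w_0=|1-s|^{2d}(\ell+c)$$

has $i$th derivative $O(|\lambda|^{7d/4-i})$ for $i=0,1,2$. Integrating by parts and splitting at $|\lambda|=1/|j|$ shows that its Fourier coefficients are $O(|j|^{-1-7d/4})$. The same is true of $|1-s|^{2d}$, so $w\in W$. Since $\int wf=0$,

$$E\int wI_x=-[w,f],\qquad[w,f]:=\sum_j\min(|j|/n,1)\hat w_j\hat f_j.$$

We use the central limit theorem of Fox and Taqqu [7] in the following form. Let $x_t$ be Gaussian, and let $f,w$ be real, even and continuous away from zero, with $f=O(|\lambda|^{-a})$ and $w=O(|\lambda|^{-b})$, where $a,b<1$ and $a+b<\frac12$. Then

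$$n^{1/2}\Big(\int wI_x-E\int wI_x\Big)\to_dN\Big(0,2\int w^2f^2\Big).$$

Here we may take $a=2d$ and $b=-7d/4$, and the variance is $4\Omega$. The Hessian of $s_n^\dagger$ converges uniformly to that of $S$, by weak convergence of $I_x$. With (2.1) this gives

$$\tilde\theta_n-\theta_0=n^{-1/2}Z_n^\dagger+\{\tfrac12\Omega^{-1}+o_p(1)\}[w,f],\qquad Z_n^\dagger\to_dN(0,\Omega^{-1}).\tag{3.17}$$

For our choice of $g$ we have $w=Cw_0$, which is free of the oscillations in $\rho$. Let $f_0=|1-s|^{-2d}$, whose Fourier coefficients are $O(|j|^{2d-1})$. Then

$$[w,f]=[w_0,f_0]+\sum_k[w_0,\rho_kf_0].$$

The first term is $O(n^{d/4-1})=O(n^{-7/8})$. By (3.13) the sum is bounded in absolute value by

$$\frac Kn\sum_k2^{2dk}\big(N_k^{-7d/4}+4^{-k}\big)=O(1/n).$$

So the last term of (3.17) is $o_p(n^{-1/2})$. □

Condition (3.4) involves only the true spectral density, whereas (3.17) also involves its derivative in $\theta$. This allows the roles of the two estimates to be reversed.

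**Theorem 5.** *For each $d\in(0,\frac12)$ there is a Gaussian model with $p=1$, $\delta(\theta)=\theta$ and $\theta_0=d$, satisfying (1.3) and the conditions of Theorem 3, in which (3.1) holds but $n^{1/2}(\tilde\theta_n-\theta_0)\to\infty$ in probability.*

*Proof.* Put $\Lambda_\gamma=\sum_{k\ge k_0}2^{-\gamma k}\cos2^k\lambda$, and use (3.12) with

$$\rho=|1-s|^{2d}\Lambda_{1/3},\qquad g=(1+\rho)\big(\ell+c+|1-s|^{2-2d}\Lambda_{1/12}\big),$$

where $c$ makes $\int g=0$. For large $k_0$, (3.11) holds. By (3.5),

$$[\rho]\le K[\Lambda_{1/3}]+K\big[|1-s|^{2d}\big]=O(n^{-1/3}).$$

Hence $\kappa_n=O(n^{-2/3})$, and Theorem 3 gives (3.1).

On the other hand,

$$[w,f]=\big[w_0+|1-s|^2\Lambda_{1/12},\ f_0+\Lambda_{1/3}\big].$$

As before $[w_0,f_0]=O(n^{-7/8})$, and the decay of the coefficients of $w_0$ gives $[w_0,\Lambda_{1/3}]=O(1/n)$. The coefficients of $f_0$ have first differences $O(|j|^{2d-2})$, so their products with $\min(|j|/n,1)$ have second differences $O(1/n)$, uniformly in $j$. Thus $[|1-s|^2\Lambda_{1/12},f_0]=O(1/n)$. The remaining term is

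$$\big[|1-s|^2\Lambda_{1/12},\Lambda_{1/3}\big]=\sum_{k\ge k_0}\min(2^k/n,1)2^{-5k/12}\asymp n^{-5/12}.$$

The conclusion follows from (3.17). □
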